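\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A short convergence proof for the divide-and-conquer method for functions of symmetric matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note deals with the divide-and-conquer method of Cortinovis, Kressner, and Massei for functions of matrices with hierarchical low-rank structure. Their main convergence theorem states that, for a symmetric matrix and $L$ levels of recursion, the error is at most $4L$ times the error of best rational approximation with the poles used by the method. Its proof rests on an earlier exactness theorem for low-rank updates. We give a short proof of the whole result, including the required symmetric case of the exactness theorem, from the orthogonality of Ritz residuals. Simple, multiple, and infinite poles are treated by the same computation, and the constant $4L$ is replaced by $2L+2$. The same lemma also gives the doubled degree of exactness for the trace, for symmetric matrices and polynomial Krylov subspaces.
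\end{abstract}

\section{Introduction}

A function $f(A)$ of a large matrix $A\in\R^{n\times n}$ can usually be computed and stored only if $A$ has some structure. When the off-diagonal blocks of $A$ have low rank, as for banded and hierarchically semiseparable matrices, one can use the divide-and-conquer (D\&C) method of Cortinovis, Kressner, and Massei~\cite{CKM}. It splits $A=D+R$ into a block diagonal and a low-rank part, treats $f(D)$ recursively, and approximates $f(A)-f(D)$ by projection onto a rational Krylov subspace with $m$ poles.

The main convergence result for this method is~\cite[Theorem 8]{CKM}.\footnote{Numbered statements in \cite{BCKS,BKS,CKR,CKM} refer to the arXiv versions.} Let $A$ be symmetric, let $f$ be analytic on an interval $\E$ containing its eigenvalues, and let the poles be closed under complex conjugation. Then the output $F_A$ after $L$ levels of recursion satisfies
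\begin{equation}\label{eq:known}
\|f(A)-F_A\|_2\le 4L\min_{r\in\Pi_m/q}\|f-r\|_\E .
\end{equation}
Here $\Pi_m$ is the space of polynomials of degree at most $m$, the zeros of $q$ are the finite poles, and $\|\cdot\|_\E$ is the supremum norm on $\E$. For polynomial Krylov subspaces, the error in the trace is at most $4nL\min_{p\in\Pi_{2m}}\|f-p\|_\E$, with twice the degree~\cite[Theorem 2 and Corollary 9]{CKM}.

In~\cite{CKM}, an induction over the levels reduces~\eqref{eq:known} to a bound for one update by Beckermann, Cortinovis, Kressner, and Schweitzer~\cite[Theorem 4.5]{BCKS}. The difficulty lies in the result behind that bound: the projected update is exact for every $r\in\Pi_m/q$~\cite[Theorem 3.3]{BCKS}. Its proof expands $r$ into partial fractions and solves a recursion for the inverse powers of a block triangular matrix. It then applies the exactness of the rational Arnoldi method to both $D$ and $A$, and sums the outcome with a telescoping formula and the resolvent identity. Infinite poles need a second argument, taken from~\cite[Theorem 3.2]{BKS}. The trace result needs a third, in which $(D+R)^k$ is expanded into words in $D$ and $R$. Later work quotes these results, see~\cite[Theorem 5.1]{CKR} and~\cite[Section 3.3.1]{MT}, and we are not aware of other proofs.

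In this note, we prove exactness without expanding the update. We first observe that $r(A)$ and $r(D)$ agree on the orthogonal complement of the Krylov subspace. This complement contains all Ritz residuals, and this lets us evaluate $r(A)-r(D)$ between a Ritz vector of $D$ and a Ritz vector of $A$ in two lines. One triangle inequality for the whole algorithm then gives~\eqref{eq:known}, with the constant $2L+2$ and with no smoothness assumption on $f$. The only result used without proof is the spectral theorem. Like~\eqref{eq:known}, our argument is restricted to symmetric matrices. We do not treat the nonsymmetric exactness results of~\cite{BCKS,BKS}, nor the separate splitting algorithm for banded matrices in~\cite[Section 5]{CKM}.

Section~\ref{sec:updates} contains the exactness results for one update and for its trace. Section~\ref{sec:dc} derives the error bounds for the D\&C method, and Section~\ref{sec:conclusions} concludes.

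\section{Symmetric low-rank updates}\label{sec:updates}

Let $D,R\in\R^{n\times n}$ be symmetric, set $A=D+R$, and let $\E\subseteq\R$ be an interval containing the eigenvalues of $D$ and $A$. Given poles $\xi_1,\dots,\xi_m\in\C\cup\{\infty\}$, closed under complex conjugation, we consider the real polynomial
\[
q(z)=\prod_{\xi_i\neq\infty}(z-\xi_i)\in\Pi_m .
\]
In this section no pole lies in $\E$. We set $\Pi_{-1}=\{0\}$ and work with real polynomials; the exactness results extend to complex coefficients by linearity.

For a factorization $R=BJB^T$, let $\cU\subseteq\R^n$ be any subspace containing the rational Krylov subspace
\begin{equation}\label{eq:krylov}
q(D)^{-1}\operatorname{span}\big[B,DB,\dots,D^{m-1}B\big].
\end{equation}
The choice $q=1$ gives the polynomial Krylov subspace. The columns of $s(D)R$ belong to $\cU$ for every $s\in\Pi_{m-1}/q$. By transposition,
\begin{equation}\label{eq:orth}
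R\,s(D)\,w=0\qquad\text{for all } s\in\Pi_{m-1}/q \text{ and all } w\perp\cU .
\end{equation}
This is the only property of $\cU$ that we use.

With an orthonormal basis $U$ of $\cU$ and a symmetric matrix $M$, we write
\[
f_\cU(M):=Uf(U^TMU)U^T .
\]
For symmetric data, the approximate update of~\cite{BCKS,BKS,CKM} is
\begin{equation}\label{eq:update}
f(A)-f(D)\approx f_\cU(A)-f_\cU(D).
\end{equation}

\subsection{Exactness of the update}

A \emph{Ritz pair} of $M$ is a pair $(\mu,v)$ with $v=Ux$, where $(\mu,x)$ is an eigenpair of $U^TMU$. By definition,
\begin{equation}\label{eq:ritz}
(M-\mu I)v\perp\cU,\qquad f_\cU(M)v=f(\mu)v .
\end{equation}
The space $\cU$ has an orthonormal basis of Ritz vectors of $M$. Ritz values are Rayleigh quotients, so those of $D$ and $A$ lie in $\E$. For $r=p/q\in\Pi_m/q$ and $\mu\in\E$, the polynomial $p-r(\mu)q\in\Pi_m$ vanishes at $\mu$, and hence
\begin{equation}\label{eq:divide}
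r(z)=r(\mu)+s(z)(z-\mu)\qquad\text{for some } s\in\Pi_{m-1}/q .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $r\in\Pi_m/q$. Then
\begin{itemize}
\item[\rm(a)] $r(A)w=r(D)w$ for every $w\perp\cU$;
\item[\rm(b)] $R\,r(D)u=r(\lambda)Ru$ for every Ritz pair $(\lambda,u)$ of $D$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Set $y=q(D)^{-1}w$. By~\eqref{eq:orth}, $RD^jy=0$ for $j<m$, that is, $AD^jy=D^{j+1}y$. Hence $A^jy=D^jy$ for $j\le m$. In particular $q(A)y=q(D)y=w$, and for $r=p/q$ we obtain $r(A)w=p(A)y=p(D)y=r(D)w$.

(b) Using~\eqref{eq:divide} at $\lambda$, we have $R\,r(D)u-r(\lambda)Ru=R\,s(D)(D-\lambda I)u$. This vanishes by~\eqref{eq:orth}, because $(D-\lambda I)u\perp\cU$.
\end{proof}

The next statement is the symmetric case of~\cite[Theorem 3.3 and Remark 3.4]{BCKS}.

\begin{theorem}\label{thm:exact}
In the symmetric setting above,
\[
r(A)-r(D)=r_\cU(A)-r_\cU(D)\qquad\text{for all } r\in\Pi_m/q .
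\]
\end{theorem}

\begin{proof}
Both sides are symmetric and vanish on $\cU^\perp$, the left one by Lemma~\ref{lem:basic}(a). It therefore suffices to compare them between two bases of $\cU$. We take Ritz vectors of $D$ on the left and Ritz vectors of $A$ on the right.

Let $(\lambda,u)$ be a Ritz pair of $D$, let $(\mu,v)$ be a Ritz pair of $A$, and take $s$ from~\eqref{eq:divide}. Lemma~\ref{lem:basic}(a) allows us to replace $s(A)$ by $s(D)$ in front of the residual $(A-\mu I)v$, so
\[
\big(r(A)-r(D)\big)v=s(A)(A-\mu I)v-s(D)(D-\mu I)v=s(D)Rv .
\]
Lemma~\ref{lem:basic}(b) gives $u^Ts(D)R=s(\lambda)u^TR$, and~\eqref{eq:ritz} gives $u^TRv=u^TAv-u^TDv=(\mu-\lambda)u^Tv$. Therefore
\begin{equation}\label{eq:loewner}
u^T\big(r(A)-r(D)\big)v=s(\lambda)\,u^TRv=\big(r(\mu)-r(\lambda)\big)u^Tv=u^T\big(r_\cU(A)-r_\cU(D)\big)v,
\end{equation}
where the last two equalities use~\eqref{eq:divide} at $z=\lambda$ and~\eqref{eq:ritz}, respectively.
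\end{proof}

The ingredients of this proof have precedents. For $R$ of rank one, Lemma~\ref{lem:basic}(a) is implicit in the update formula of Bernstein and Van Loan~\cite[Theorem 3]{BVL}. Lemma~\ref{lem:basic}(b) is the familiar exactness of the (rational) Arnoldi method~\cite{Guettel,Saad}, written for one Ritz vector. Absorbing $q(D)^{-1}$ into a vector is also standard; see~\cite[Lemma 3.2]{BCKS}. For true eigenvectors $u$ and $v$, the first equality in~\eqref{eq:loewner} is the classical divided difference formula associated with L\"owner~\cite{Loewner}. Our observation is that it remains valid for Ritz vectors, because Lemma~\ref{lem:basic}(a) applies to their residuals.

\subsection{Exactness of the trace}

The following result is~\cite[Theorem 2]{CKM}; it is not needed for~\eqref{eq:known}. In place of the expansion into words, we differentiate along the segment from $D$ to $A$, a standard device in the theory of the spectral shift function~\cite{BS}. What remains is the exactness of block Gauss quadrature~\cite{GM}, which also enters the proof in~\cite{CKM} and which we read off from Lemma~\ref{lem:basic}.

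\begin{theorem}\label{thm:trace}
In the symmetric setting above, let $q=1$. Then
\[
\tr\big(p(A)-p(D)\big)=\tr\big(p_\cU(A)-p_\cU(D)\big)\qquad\text{for all } p\in\Pi_{2m}.
\]
\end{theorem}

\begin{proof}
We may assume that $p$ is a monomial, so that $p'=rs$ with $r\in\Pi_m$ and $s\in\Pi_{m-1}$. Set $M_t=D+tR$. Lemma~\ref{lem:basic}(a), applied to the update $tR$, shows that~\eqref{eq:orth} holds with $M_t$ in place of $D$. Hence Lemma~\ref{lem:basic}(b) holds for $M_t$ as well.

Fix $t$, and let $(\mu_i,v_i)$ be Ritz pairs of $M_t$ whose vectors form an orthonormal basis of $\cU$. Since the trace is cyclic and $R\,s(M_t)$ vanishes on $\cU^\perp$,
\[
\frac{d}{dt}\tr p(M_t)=\tr\big(r(M_t)R\,s(M_t)\big)=\sum_i v_i^Tr(M_t)R\,s(M_t)v_i=\sum_i p'(\mu_i)\,v_i^TRv_i ,
\]
where the last step uses Lemma~\ref{lem:basic}(b) on each side of $R$. The final sum equals
\[
\tr\big(U^TRU\,p'(U^TM_tU)\big)=\frac{d}{dt}\tr p_\cU(M_t).
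\]
Integrating over $t\in[0,1]$ gives the claim.
\end{proof}

\section{The divide-and-conquer method}\label{sec:dc}

\subsection{The output of the recursion}

Let $A\in\R^{n\times n}$ be symmetric. The D\&C method~\cite[Algorithm 2]{CKM} splits the index set recursively along a perfect binary tree of depth $L$. At a leaf it returns $F_A=f(A)$. At any other node it writes $A=D+R$ with $D=\operatorname{blkdiag}(A_{11},A_{22})$, takes for $\cU$ the subspace~\eqref{eq:krylov}, and returns
\begin{equation}\label{eq:recursion}
F_A=\operatorname{blkdiag}(F_{A_{11}},F_{A_{22}})+f_\cU(A)-f_\cU(D).
\end{equation}
As in~\cite[Theorem 8]{CKM}, all operations are exact and every update uses the poles $\xi_1,\dots,\xi_m$. For~\eqref{eq:krylov} to be defined, no pole may be an eigenvalue of one of the matrices $D$.

Let $A_\ell\in\R^{n\times n}$ be the block diagonal part of $A$ for the partition at level $\ell$, so that $A_0=A$. Let $\cU_\ell\subseteq\R^n$ be the direct sum of the subspaces used at level $\ell$. Collecting the updates in~\eqref{eq:recursion} by level gives
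\begin{equation}\label{eq:unrolled}
F_A=\Phi(f):=f(A_L)+\sum_{\ell=0}^{L-1}\big(f_{\cU_\ell}(A_\ell)-f_{\cU_\ell}(A_{\ell+1})\big).
\end{equation}
The subspaces do not depend on $f$, so $\Phi$ is linear.

\subsection{Convergence results}

Below, $\|f-r\|_\E$ is understood to be infinite if $r$ has a pole in $\E$.

\begin{theorem}\label{thm:main}
Let $A$ be symmetric and let $f:\E\to\C$, where the interval $\E$ contains the eigenvalues of $A$. Let $F_A$ be given by $L$ levels of~\eqref{eq:recursion}, with poles $\xi_1,\dots,\xi_m$ closed under complex conjugation. Then
\[
\|f(A)-F_A\|_2\le(2L+2)\inf_{r\in\Pi_m/q}\|f-r\|_\E .
\]
\end{theorem}

\begin{proof}
We may assume that no pole lies in $\E$. Indeed, such poles cancel in every $r$ with $\|f-r\|_\E<\infty$. Deleting them from the list, and decreasing $m$ accordingly, only shrinks $\Pi_{m-1}/q$, so the subspaces used by the algorithm still satisfy~\eqref{eq:orth}.

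The diagonal blocks of each $A_\ell$ are principal submatrices of $A$, so all eigenvalues and Ritz values of $A_\ell$ lie in $\E$. Let $r\in\Pi_m/q$. By Theorem~\ref{thm:exact}, applied to each diagonal block, the $\ell$th summand of $\Phi(r)$ is $r(A_\ell)-r(A_{\ell+1})$. The sum telescopes, and $\Phi(r)=r(A)$. With $g=f-r$, it follows that
\begin{equation}\label{eq:error}
f(A)-F_A=g(A)-\Phi(g).
\end{equation}
By~\eqref{eq:unrolled}, the right-hand side is a sum of $2L+2$ matrices, each of spectral norm at most $\|g\|_\E$.
\end{proof}

\begin{corollary}\label{cor:trace}
In the setting of Theorem~\ref{thm:main}, suppose that the Krylov subspaces are polynomial, that is, $q=1$. Then
\[
|\tr f(A)-\tr F_A|\le(2L+2)\,n\inf_{p\in\Pi_{2m}}\|f-p\|_\E .
\]
\end{corollary}

\begin{proof}
For $p\in\Pi_{2m}$, Theorem~\ref{thm:trace} and the same telescoping give $\tr\Phi(p)=\tr p(A)$. Thus the two sides of~\eqref{eq:error} have the same trace when $g=f-p$. Each of the $2L+2$ terms on the right has trace at most $n\|g\|_\E$ in modulus.
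\end{proof}

For $L\ge1$ we have $2L+2\le4L$, and for $L=0$ the method is exact. Theorem~\ref{thm:main} and Corollary~\ref{cor:trace} therefore give~\cite[Theorem 8 and Corollary 9]{CKM} in full. Subtracting a function for which the method is exact is the usual way to obtain such bounds; see, e.g.,~\cite[Theorem 4.1]{BKS}. The constant improves because we do this once for the whole recursion. Doing it for each update, as in~\cite{CKM}, charges twice for each of the matrices $g(A_1),\dots,g(A_{L-1})$, although they cancel.

\section{Conclusions}\label{sec:conclusions}

For symmetric matrices, the convergence of the D\&C method follows from the orthogonality relation~\eqref{eq:orth}, applied to Ritz residuals. The argument needs no partial fractions, no augmented block matrix, and no explicit formula for the update, and it does not distinguish between finite and infinite poles. It also makes no assumption on the dimension of the Krylov subspaces, so it applies unchanged when they are rank deficient or are enlarged by further vectors.

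\end{document}
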